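# Superpolynomial Lower Bounds for Testing and Learning Low-Rank Quantum States with Single-Qubit Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many copies are needed to test and learn low-rank quantum states when qubits are measured individually. Adaptive single-qubit measurements distinguish any two orthogonal pure states from one copy, and they certify any pure $n$-qubit state from $O(n)$ copies. We prove that these results have no polynomial extension to states of rank $r$. We construct two orthogonal states on $O(\log^5 r)$ qubits, supported in a common $r$-dimensional subspace, that require $r^{\Omega(\log\log r)}$ copies to distinguish. The bound holds for arbitrary single-qubit operations with any number of rounds of classical feedback. It rules out $\mathrm{poly}(n,r)$ sample complexity for certification, hypothesis selection, and tomography within a known subspace. We also show that one qubit of quantum memory removes the obstruction. With this memory, the hard states can be distinguished from $O(r)$ copies, every rank-$r$ state can be certified from $O(r^3)$ copies, and every matrix product state can be learned in polynomial time.

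## 1 Introduction

Statistical inference for low-rank quantum states is well understood when measurements are unrestricted. A target of rank $r$ can be certified from $O(r)$ copies, however many qubits it has (Bădescu et al., 2019). The expectation of a rank-$r$ projector can be estimated at the same cost (Huang et al., 2020). These procedures entangle many qubits before measuring them, which can be as demanding as preparing the state under test.

For pure states, much simpler measurements suffice. Walgate et al. (2000) showed that two orthogonal pure states can be distinguished perfectly by measuring one qubit at a time. Huang et al. (2024) certified almost every pure state with single-qubit measurements, and Gupta et al. (2025) used adaptivity to certify every pure state. Thus entanglement in the target is not itself an obstacle.

These arguments depend on purity. Coladangelo et al. (2026a) asked whether efficient certification extends to simple classes of mixed targets, and suggested random low-rank states as one candidate. We consider the class of all rank-$r$ states, which is the direct analogue of the class treated by Gupta et al.

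There are good reasons to expect a polynomial bound. One holds at $r=1$. One also holds at $r=2^{\Omega(n)}$, where full tomography costs $\mathrm{poly}(r)$. Moreover, any fixed number of parties can locally distinguish two orthogonal rank-$r$ states from $O(r)$ copies (Matthews et al., 2009; Lancien and Winter, 2013). This leads to the question:

> *Can every rank-$r$ state on $n$ qubits be certified from $\mathrm{poly}(n,r)$ copies using adaptive single-qubit measurements?*

| Work | Target | Measurements | Copies |
|---|---|---|---|
| Bădescu et al. (2019) | rank $r$ | unrestricted | $O(r)$ |
| Gupta et al. (2025) | pure | single-qubit, adaptive | $O(n)$ |
| Acharya et al. (2026) | maximally mixed, $r=2^n$ | single-qubit, adaptive between copies | $\widetilde\Theta(r^{\log\sqrt{10}})$ |
| **This work** | rank $r$ | single-qubit, fully adaptive | at least $r^{\Omega(\log\log r)}$ |
| **This work** | rank $r$ | one qubit of memory | $O(r^3)$ |

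*Table 1: Certification at constant accuracy and confidence, for the worst target in each class.*

**Contributions.** We make two contributions.

1. We answer the question in the negative. The lower bound holds even when the only alternative to the target is a known orthogonal state of low rank.

   **Theorem (Informal).** *There are two orthogonal states of rank at most $r$ on $\mathrm{polylog}(r)$ qubits that adaptive single-qubit measurements cannot distinguish from fewer than $r^{\frac14\log\log r-O(1)}$ copies.*

2. We show that one ancilla qubit, which interacts once with each incoming qubit, restores polynomial sample complexity. It permits tomography within any known subspace at a cost independent of $n$. Together, the two results give a superpolynomial separation between zero qubits and one qubit of memory.

**Notations.** We write $[L]=\{1,\dots,L\}$, and logarithms have base two. For matrices, $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are the trace, Frobenius and operator norms. For vectors, $\|\cdot\|_2$ is the Euclidean norm. The triple of Pauli matrices is $\boldsymbol\sigma$. The weight $|Q|$ of a Pauli string $Q$ is its number of non-identity factors.

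**Organization.** Section 2 defines the model, and Section 3 constructs the hard states. Section 4 states the results, Section 5 proves the lower bound, and Section 6 gives applications. The appendices contain the remaining proofs.

### 1.1 Related Work

**Inference from single-qubit measurements.** Coladangelo et al. (2026a,b) obtained robust certification of almost all pure states. Lee et al. (2026) studied the learning of sparse states, and Acharya et al. (2026) nearly determined the cost of mixedness testing. Gupta et al. (2025) proved an exponential lower bound for protocols with little adaptivity within each copy. Their hard state is a superposition of codewords whose coherence is destroyed by measurement. Our building block uses the same general idea, but it must withstand full adaptivity.

**Quantum data hiding.** Orthogonal mixed states can be nearly indistinguishable under local operations and classical communication (DiVincenzo et al., 2002; Eggeling and Werner, 2002). Sharp results include those of Li (2026) for two parties and Akresh et al. (2026) for Werner states. For $K$ parties, Lancien and Winter (2013) proved that the local distinguishability norm of a Hermitian operator $X$ is at least $18^{-K/2}\|X\|_2$. Hiding that is superpolynomial in the rank therefore requires $K=\omega(\log r)$. We know of no earlier construction that achieves it.

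## 2 Preliminaries

### 2.1 Local Measurements

We treat every qubit as a separate party and allow local operations and classical communication (LOCC).

**Definition 1 (Measurement tree).** A measurement tree is a finite rooted tree whose nodes carry tuples $(F_1,\dots,F_n)$ of nonzero positive semidefinite $2\times2$ matrices. We also write $F=F_1\otimes\cdots\otimes F_n$ for such a node. At each internal node, one index $j$ is chosen, and the children are obtained by replacing $F_j$ with matrices that sum to $F_j$. Unless stated otherwise, the root is $(I,\dots,I)$. On input $\rho$, the leaf $F$ is observed with probability $\operatorname{tr}(F\rho)$.

Every finite LOCC protocol gives such a tree: take $F_j=K_j^\dagger K_j$, where $K_j$ is the product of the Kraus operators applied so far to qubit $j$. The model includes randomization, adaptive choices of bases and of order, weak measurements, and repeated visits to a qubit. Our lower bound is a closed condition on the acceptance operator, so it also holds for limits of these protocols. See Chitambar et al. (2014) for background.

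For a nonnegative function $f$ on nodes and a Hermitian operator $X$, define
$$
\operatorname{val}(f)=\sup_{\text{trees}}\ \sum_{\text{leaves }F}f(F),
\qquad
\|X\|_{\mathrm{LOCC}}=\operatorname{val}\big(F\mapsto|\operatorname{tr}(FX)|\big).
$$
The next lemma handles protocols that interleave measurements on different groups of qubits. It is proved in Appendix A.

**Lemma 1.** *Partition the qubits into blocks $1,\dots,k$, and let $F^{(j)}$ be the part of $F$ on block $j$. Let $f_j$ be a function on block $j$ with $0\le f_j(F)\le C\operatorname{tr}F$ for some finite $C$. Then every measurement tree satisfies*
$$
\sum_{\text{leaves }F}\ \prod_{j=1}^k f_j(F^{(j)})\le\prod_{j=1}^k\operatorname{val}(f_j).
$$

### 2.2 Learning Objective

An *LOCC learner* receives $N$ copies of an unknown $n$-qubit state $\rho$ and applies a measurement tree to all $nN$ qubits. It has unlimited classical computation and must succeed with probability at least $2/3$. We consider three tasks.

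- **Hypothesis selection.** Given two states and the promise that $\rho$ is one of them, identify $\rho$.
- **Certification.** Given a target $\tau$, decide whether $\rho=\tau$ or $\|\rho-\tau\|_1\ge\epsilon$.
- **Subspace tomography.** Given an $r$-dimensional subspace that supports $\rho$, estimate $\rho$ to trace-norm error $\epsilon$.

A learner with *one qubit of memory* receives the qubits of each copy in order. Each qubit undergoes one two-qubit gate with a single ancilla, and is then measured and discarded. The ancilla is measured at the end of the copy. Gates may depend on earlier outcomes.

## 3 Construction: Determinant States

Fix an integer $L\ge10^4$. The hard states occupy $L$ blocks. Each block carries $L$ operators that local measurements cannot read simultaneously, and a determinant combines the blocks. There are three ingredients.

- **A linear family of mixed product states.** Let $q$ be the power of two with $3L\le q<6L$, and let the block size be $b=q^4$. Choose $G_1,\dots,G_b\in\{\pm1\}^{3\times L}$ so that, for uniform $j\in[b]$, the entries of $G_j$ are four-wise independent uniform signs. To obtain them, evaluate each polynomial of degree at most three over $\mathbb F_q$ at $3L$ distinct points and apply a nontrivial additive character. For $m\in[-1,1]^L$, set
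$$
\rho_m=\bigotimes_{j=1}^b\frac12\Big(I+\frac{G_jm}{4L}\cdot\boldsymbol\sigma\Big).
$$
Every Bloch vector has length at most $\sqrt3/4$. Hence $\|\rho_m\|_2^2\le(19/32)^b\le(3/5)^b$.

- **Vectors that imitate this family.** Let $\mu$ be the standard Gaussian distribution conditioned on $[-1,1]^L$. Its coordinates are independent and centered, with variance $v=0.29\ldots>1/4$. Put $z(m)=(1,m_1/\sqrt v,\dots,m_L/\sqrt v)$, indexed by $0,\dots,L$. Then $\int zz^\top d\mu=I$ and $\|z\|_2^2\le1+4L\le5L$. Define
$$
\Omega=\int z(m)z(m)^\top\otimes\rho_m\,d\mu(m),
\qquad
\xi=\Omega^{1/2}g=\sum_{a=0}^L|a\rangle\otimes\xi_a,
$$
where $g$ is a standard complex Gaussian vector. Let $\Xi$ have columns $\xi_0,\dots,\xi_L$. Lemma 5 fixes a realization of $g$ for which these columns are almost orthonormal. Let $\phi_0,\dots,\phi_L$ be the orthonormal columns of $W=\Xi(\Xi^\dagger\Xi)^{-1/2}$.

- **A determinant across blocks.** Define the traceless Hermitian operators
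$$
M_a=i\big(|\phi_a\rangle\langle\phi_0|-|\phi_0\rangle\langle\phi_a|\big)\quad(a\in[L]),
\qquad
\Delta=\sum_{\pi\in S_L}\operatorname{sgn}(\pi)\,M_{\pi(1)}\otimes\cdots\otimes M_{\pi(L)}.
$$

Write $\Delta=\Delta_+-\Delta_-$ for the decomposition into positive and negative parts. The hard states are
$$
\rho_\pm=\frac{2\Delta_\pm}{\|\Delta\|_1}.
$$
They have unit trace and orthogonal supports. Although $\Delta$ is a sum of $L!$ terms, its rank is only exponential in $L$, as we prove in Appendix A.

**Lemma 2.** *We have $\operatorname{rank}\Delta=\binom{2L}{L}\le4^L$ and $\|\Delta\|_1\ge\sqrt{L!}$.*

## 4 Main Result

**Theorem 1.** *There are absolute constants $C$ and $r_0$ such that the following holds for all integers $r\ge r_0$ and $n\ge41\log^5r$. There exist orthogonal $n$-qubit states $\rho_+,\rho_-$ with $\operatorname{rank}(\rho_++\rho_-)\le r$ such that every LOCC learner that distinguishes them uses*
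$$
N\ge r^{\frac14\log\log r-C}
$$
*copies.*

A certifier for $\rho_+$ distinguishes the two states. So does an estimate with trace-norm error below $1$, since $\|\rho_+-\rho_-\|_1=2$. This gives the following consequence.

**Corollary 1.** *For states of rank at most $r$, none of the three tasks in Section 2.2 has an LOCC learner with $\mathrm{poly}(n,r)$ copies, even for $\epsilon=1/2$. For rank $r=n$, each task requires $n^{\Omega(\log\log n)}$ copies.*

The next theorem shows that very little quantum memory is needed to escape this bound. It is proved in Appendix C.

**Theorem 2.** *Let $P$ be a known projector of rank $r$ on $n$ qubits. From one copy of an arbitrary state $\rho$, a learner with one qubit of memory can produce a random matrix $Z$ such that*
$$
\mathbb EZ=P\rho P,\qquad \|Z\|_2=2r,\qquad \mathbb E|\operatorname{tr}Z|^2=4r.
$$
*Consequently, $O(r/\gamma^2)$ copies estimate $\operatorname{tr}(P\rho)$ to error $\gamma$ with any fixed confidence. Moreover, $O(r^2\gamma^{-2}\log(2/\delta))$ copies estimate $P\rho P$ to Frobenius error $\gamma$ with probability $1-\delta$.*

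Taking $P$ to be the support projector of $\rho_+$ distinguishes the hard pair from $O(r)$ copies.

**Proof techniques of Theorem 1.** An outcome $F$ on one block has a response vector $(\operatorname{tr}FM_a)_{a\in[L]}$. An unrestricted measurement can make the total length of these vectors of order $\sqrt L$. We show that LOCC achieves only a constant. Early in any local protocol, the outcomes reveal $m$ in all but a constant number of directions, and this destroys the corresponding coherences. The response to $\Delta$ is the determinant of $L$ response vectors, so its total is $2^{O(L)}$. Comparing this with $\|\Delta\|_1\ge\sqrt{L!}$ gives the theorem.

Several ingredients have precedents. Stopping an LOCC protocol at an intermediate time goes back to Bennett et al. (1999). Imitating a mixed state by a random vector is a typicality argument, in the spirit of Popescu et al. (2006). The count in Lemma 2 is the dimension of the space of partial derivatives of the determinant, the complexity measure of Nisan and Wigderson (1996). The small overlap between antisymmetric states and product states is also known (Hayashi et al., 2008).

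**Comparison with tensor-power amplification.** The usual way to strengthen a hiding pair is to take a tensor power of its difference. This raises both the rank and the distinguishing advantage to the same power, so a polynomial relation between them remains polynomial. In the determinant, each block costs a factor of four in rank and gains a factor of order $\sqrt L$ in hiding.

## 5 Proof of Theorem 1

The proof has four steps:

1. Show that any sufficiently sharp local outcome determines $m$ up to constant total variance.
2. Show that the vectors $\xi_a$ imitate the mixed family until that sharpness is reached.
3. Combine these facts to bound the response of one block.
4. Pass from one block to the determinant, and then to many copies.

Any node $F$ on one block can be written as
$$
F=w(F)\bigotimes_{j=1}^b(I+\nu_j\cdot\boldsymbol\sigma),
\qquad w(F)=2^{-b}\operatorname{tr}F,\qquad\|\nu_j\|_2\le1.
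$$
Its *sharpness* is $s(F)=\sum_j\|\nu_j\|_2^2$. Sharpness is $0$ at the root, equals $b$ when every factor has rank one, and changes by at most $1$ along an edge.

### 5.1 Step 1: Localize the Posterior

Set $d=9600$. We need the following property of the matrices $G_j$, proved in Appendix B.

**Lemma 3.** *For every rank-$d$ orthogonal projector $\Pi$ on $\mathbb R^L$, all but at most $b/200$ indices $j$ satisfy $G_j\Pi G_j^\top\succeq(d/2)I$.*

Suppose that $m\sim\mu$ and that the outcome $F$ is observed on $\rho_m$. Its probability and the resulting posterior are
$$
p(F)=\int\operatorname{tr}(F\rho_m)\,d\mu(m),
\qquad
d\mu_F(m)=\frac{\operatorname{tr}(F\rho_m)}{p(F)}\,d\mu(m).
$$

**Lemma 4.** *If $s(F)\ge b/100$, then $\sum_{a=1}^L\operatorname{Var}_{\mu_F}(z_a)\le4d$.*

*Proof.* Put $h_j=G_j^\top\nu_j/(4L)$ and $J=\sum_jh_jh_j^\top$. On the cube, the posterior density is proportional to
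$$
e^{-\|m\|_2^2/2}\prod_{j=1}^b(1+h_j^\top m).
$$
Since $|h_j^\top m|\le1/2$, its negative logarithm has Hessian
$$
I+\sum_j\frac{h_jh_j^\top}{(1+h_j^\top m)^2}\succeq A:=I+\frac49J.
$$

We use the following inequality of Brascamp and Lieb (1976, Theorem 5.1). If $A\succ0$ and a probability density is the product of $e^{-m^\top Am/2}$ and a log-concave function, then its covariance is at most $A^{-1}$. The log-concave function may vanish outside a convex set. Thus $\operatorname{Cov}_{\mu_F}(m)\preceq A^{-1}$.

Let $\Pi$ project onto eigenvectors for the $d$ smallest eigenvalues of $J$. The exceptional indices of Lemma 3 contribute at most $b/200$ to $s(F)$, so the other indices contribute at least $b/200$. Therefore
$$
\operatorname{tr}(\Pi J)=\frac1{16L^2}\sum_j\nu_j^\top G_j\Pi G_j^\top\nu_j
\ge\frac{1}{16L^2}\cdot\frac d2\cdot\frac b{200}\ge3Ld,
$$
where the last step uses $b\ge81L^4$ and $L\ge10^4$. All but at most $d-1$ eigenvalues of $J$ are therefore at least $3L$. It follows that
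$$
\operatorname{tr}A^{-1}\le d-1+\frac{L}{4L/3}\le d.
$$
Dividing by $v>1/4$ proves the lemma. ∎

The lemma holds for each individual outcome $F$, so it does not matter how the protocol arrived at that outcome.

### 5.2 Step 2: Replace the Mixed Family by Vectors

For an operator $X$ on one block, define the error matrix
$$
R(X)=\Xi^\dagger X\,\Xi-\int z(m)z(m)^\top\operatorname{tr}(X\rho_m)\,d\mu(m).
$$
The next lemma controls this error uniformly. It is proved in Appendix B.

**Lemma 5.** *There is a realization of $g$ such that every node with $s(F)\le b/100+1$ satisfies $\|R(F)\|_2\le L^{-3}w(F)$.*

Fix this realization. Taking $F=I$ gives $\|\Xi^\dagger\Xi-I\|_2\le L^{-3}$, so $W$ is well defined. Since $|1-\sqrt x|\le|1-x|$ for $x\ge0$,
$$
\|W-\Xi\|_2=\|I-(\Xi^\dagger\Xi)^{1/2}\|_2\le L^{-3}.\tag{1}
$$

### 5.3 Step 3: Bound the Response of One Block

**Lemma 6.** *The function $f(F)=\|(\operatorname{tr}FM_a)_{a\in[L]}\|_2$ satisfies $\operatorname{val}(f)\le400$.*

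*Proof.* Fix a measurement tree on the block. Extend it until every factor at every leaf has rank one. By the triangle inequality, this does not decrease the sum of $f$ over the leaves.

On each path from the root, stop at the first node with sharpness at least $b/100$. Let $\mathcal S$ be the set of these nodes. Both Lemma 4 and Lemma 5 apply to every $F\in\mathcal S$. Since every path from the root to a leaf meets $\mathcal S$ exactly once,
$$
\sum_{F\in\mathcal S}F=I,\qquad
\sum_{F\in\mathcal S}w(F)=\sum_{F\in\mathcal S}p(F)=1.\tag{2}
$$

For $F\in\mathcal S$, let $c_a=\mathbb E_{\mu_F}z_a$. Let $C_F$ be the $(L+1)\times L$ matrix whose $a$-th column is $e_a-c_ae_0$. Since $|c_a|\le2$, we have $\|C_F\|_2^2\le5L$. The columns of $WC_F$ are $\chi_a=\phi_a-c_a\phi_0$. Because $c_a$ is real,
$$
M_a=i\big(|\chi_a\rangle\langle\phi_0|-|\phi_0\rangle\langle\chi_a|\big).
$$
For any leaf $E$ below $F$, this gives
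$$
|\operatorname{tr}(EM_a)|\le2|\langle\phi_0|E|\chi_a\rangle|
\le2\|E^{1/2}\phi_0\|_2\,\|E^{1/2}\chi_a\|_2.
$$
Hence $f(E)\le2\|E^{1/2}\phi_0\|_2\,\|E^{1/2}WC_F\|_2$. The leaves below $F$ sum to $F$, and all leaves sum to $I$. Cauchy–Schwarz therefore yields
$$
\sum_{\text{leaves }E}f(E)\le2\,\mathcal E(W),
\qquad\text{where}\quad
\mathcal E(X)=\Big(\sum_{F\in\mathcal S}\|F^{1/2}XC_F\|_2^2\Big)^{1/2}.\tag{3}
$$

The function $\mathcal E$ is a seminorm, and (2) gives $\mathcal E(X)\le\sqrt{5L}\,\|X\|_2$. By the definition of $R$, Lemmas 4 and 5, and (2),
$$
\begin{aligned}
\mathcal E(\Xi)^2
&=\sum_{F\in\mathcal S}\Big[p(F)\sum_{a=1}^L\operatorname{Var}_{\mu_F}(z_a)+\operatorname{tr}\big(C_F^\top R(F)C_F\big)\Big]\\
&\le4d+5L^{-2}\le196^2.
\end{aligned}
$$
Using (1), we obtain $\mathcal E(W)\le196+\sqrt{5L}\,L^{-3}\le200$. Substituting into (3) finishes the proof. ∎

### 5.4 Step 4: Combine Blocks and Copies

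For a node $F=F^{(1)}\otimes\cdots\otimes F^{(L)}$ on all $L$ blocks, the definition of $\Delta$ and Hadamard's inequality give
$$
|\operatorname{tr}(F\Delta)|=\Big|\det\big[\operatorname{tr}(F^{(j)}M_a)\big]_{j,a\in[L]}\Big|\le\prod_{j=1}^Lf(F^{(j)}).
$$
Lemmas 1 and 6 imply $\|\Delta\|_{\mathrm{LOCC}}\le400^L$. By Lemma 2,
$$
\|\rho_+-\rho_-\|_{\mathrm{LOCC}}\le\frac{2\cdot400^L}{\sqrt{L!}}.\tag{4}
$$

For $N$ copies, write
$$
\rho_+^{\otimes N}-\rho_-^{\otimes N}
=\sum_{k=1}^N\rho_+^{\otimes(k-1)}\otimes(\rho_+-\rho_-)\otimes\rho_-^{\otimes(N-k)}.
$$
Every state has LOCC norm $1$. Lemma 1, applied with the copies as blocks, bounds the LOCC norm of each summand by the right side of (4). Success probability $2/3$ on both states requires $\|\rho_+^{\otimes N}-\rho_-^{\otimes N}\|_{\mathrm{LOCC}}\ge2/3$. Therefore
$$
N\ge\frac{\sqrt{L!}}{3\cdot400^L}.
$$

Choose $L=\lfloor\frac12\log r\rfloor$, with $r_0$ large enough that $L\ge10^4$. The joint support has dimension at most $4^L\le r$. The construction uses $Lb\le1296L^5\le41\log^5r$ qubits. Pad both states with qubits in $|0\rangle$ to reach $n$, which preserves (4) by Lemma 1. Finally, $L!\ge(L/e)^L$ gives
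$$
\log N\ge\tfrac12L\log L-O(L)=\tfrac14\log r\,\log\log r-O(\log r).
$$
This proves Theorem 1. ∎

## 6 Examples

### 6.1 Certification of Low-Rank States

Corollary 1 rules out polynomial certification without memory. Theorem 2 gives the complementary result.

**Corollary 2.** *With one qubit of memory, every rank-$r$ target can be certified from $O(r^3/\epsilon^2+r/\epsilon^4)$ copies.*

*Proof.* Let $P$ be the support projector of the target $\tau$, and put $\beta=1-\operatorname{tr}(P\rho)$. Since $\rho-P\rho P=(I-P)\rho+P\rho(I-P)$, Cauchy–Schwarz gives $\|\rho-P\rho P\|_1\le2\sqrt\beta$. Thus $\|\rho-\tau\|_1\ge\epsilon$ implies
$$
\beta\ge\frac{\epsilon^2}{16}
\qquad\text{or}\qquad
\|P\rho P-\tau\|_2\ge\frac{\epsilon}{2\sqrt r}.
$$
Both quantities vanish when $\rho=\tau$. Use Theorem 2 to estimate each to within one third of its threshold. ∎

### 6.2 Pure States with Lost Qubits

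A state of rank at most $2^\ell$ has a purification with $\ell$ extra qubits. Purifications of $\rho_+$ and $\rho_-$ are orthogonal, so one copy distinguishes them by LOCC (Walgate et al., 2000). Theorem 1 then gives the following.

**Corollary 3.** *For all sufficiently large $\ell$, there are two pure states on $O(\ell^5)$ qubits that LOCC distinguishes perfectly from one copy, and a set of $\ell$ qubits with the following property. After these qubits are discarded, the states remain orthogonal, but LOCC needs $\ell^{\Omega(\ell)}$ copies to distinguish them.*

**Comparison with Walgate et al. (2000).** Their theorem is insensitive to the number of parties. Corollary 3 shows that it has no extension that pays only a constant factor for each inaccessible qubit.

### 6.3 Matrix Product States

A pure state $\psi$ is a matrix product state of bond dimension $D$ if, for each $j$, its marginal $\psi_{\le j}$ on the first $j$ qubits has rank at most $D$.

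**Corollary 4.** *With one qubit of memory, any such state can be learned to fidelity $1-\epsilon$ with probability $1-\delta$. The learner uses $O(n^3D^3\epsilon^{-2}\log(2n/\delta))$ copies and polynomially many arithmetic operations.*

*Proof.* Set $P_0=1$ and $\gamma=\epsilon/(2n\sqrt D)$. At stage $j$, put $P'=P_{j-1}\otimes I$, which has rank at most $2D$. Use Theorem 2 to estimate $A=P'\psi_{\le j}P'$ to Frobenius error $\gamma$, with failure probability $\delta/n$. Let $\widehat A$ be the Hermitian part of the estimate. Within the range of $P'$, let $P_j$ project onto the top $k_j$ eigenvectors of $\widehat A$, where $k_j=\min\{D,\operatorname{rank}P'\}$ for $j<n$ and $k_n=1$.

Some rank-$k_j$ projector $P^*\preceq P'$ contains the support of $A$. Therefore
$$
\operatorname{tr}(P_j\psi_{\le j})=\operatorname{tr}(P_jA)
\ge\operatorname{tr}(P^*\widehat A)-\sqrt D\gamma
\ge\operatorname{tr}(P_{j-1}\psi_{\le j-1})-2\sqrt D\gamma.
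$$
After $n$ stages, the rank-one projector $P_n$ satisfies $\langle\psi|P_n|\psi\rangle\ge1-\epsilon$. Each stage uses $O(D^2\gamma^{-2}\log(2n/\delta))$ copies.

The range of $P'$ is stored as a chain of isometries of size at most $2D\times2D$. The procedure in Appendix C needs only conditional single-qubit marginals of $P'/\operatorname{tr}P'$ and projections of product vectors onto this range. Contracting the chain computes both in $\mathrm{poly}(n,D)$ operations. ∎

**Comparison with Cramer et al. (2010).** The sequential reconstruction of supports is due to Cramer et al., who implement it with unitaries on $\lceil\log D\rceil+1$ qubits. Theorem 2 replaces those unitaries by a single ancilla, for every $D$.

## 7 Conclusion

Low rank does not guarantee polynomial sample complexity under single-qubit measurements, even for choosing between two known orthogonal states. One qubit of memory does give such a guarantee.

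Our lower bound is asymptotic, and we have not optimized its large constants. We do not prove a matching LOCC upper bound. It remains open whether every state of constant rank can be certified by LOCC from $\mathrm{poly}(n)$ copies. Our worst-case construction also leaves open the random low-rank targets suggested by Coladangelo et al. (2026a).

## Appendix A: Proofs of Lemmas in Sections 2 and 3

### A.1 Proof of Lemma 1

For a node $F$ on block $j$, let $U_j(F)$ be the supremum of $\sum_{\text{leaves}}f_j$ over trees on that block rooted at $F$. Then $f_j(F)\le U_j(F)\le C\operatorname{tr}F$ and $U_j(I)=\operatorname{val}(f_j)$.

Suppose that $F$ splits into children $E_1,\dots,E_t$. Attaching nearly optimal trees to the children shows that $\sum_uU_j(E_u)\le U_j(F)$.

Each split in a tree on all the qubits affects only one block. Hence the potential $\prod_jU_j(F^{(j)})$ at a node is at least the sum of the potentials of its children. Summing from the leaves to the root proves the lemma. ∎

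### A.2 Proof of Lemma 2

For $S,T\subseteq[L]$ with $|S|=|T|$, define
$$
\Phi_{S,T}=\sum_{\beta:S\to T\text{ bijective}}\operatorname{sgn}(\beta)\bigotimes_{j=1}^L\phi_{\beta(j)}.
$$
Here $\beta(j)=0$ for $j\notin S$, and signs refer to the increasing orders on $S$ and $T$. These vectors are mutually orthogonal, and $\|\Phi_{S,T}\|_2^2=|S|!$.

Expand each $M_{\pi(j)}$ into its two terms. Let $S$ be the set of positions where $|\phi_{\pi(j)}\rangle\langle\phi_0|$ is chosen. A permutation $\pi$ is determined by $T=\pi(S)$ and its restrictions $\beta:S\to T$ and $\beta':S^c\to T^c$. As in the Laplace expansion,
$$
\operatorname{sgn}(\pi)=(-1)^{\sum_{j\in S}j+\sum_{a\in T}a}\operatorname{sgn}(\beta)\operatorname{sgn}(\beta').
$$
The sums over $\beta$ and $\beta'$ therefore separate, giving
$$
\Delta=\sum_{|S|=|T|}\theta_{S,T}\,|\Phi_{S,T}\rangle\langle\Phi_{S^c,T^c}|,
\qquad|\theta_{S,T}|=1.
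$$
After normalizing the vectors, this is a singular value decomposition with singular values $\sqrt{|S|!\,(L-|S|)!}$. There are $\sum_k\binom Lk^2=\binom{2L}L$ of them, and the one for $S=\emptyset$ is $\sqrt{L!}$. ∎

## Appendix B: Proofs of Lemmas in Section 5

### B.1 Proof of Lemma 3

Let $j$ be uniform, and let $g_1^\top,g_2^\top,g_3^\top$ be the rows of $G_j$. Four-wise independence gives
$$
\mathbb E(g_k^\top\Pi g_k-d)^2=2\sum_{a\ne c}\Pi_{ac}^2\le2d,
\qquad
\mathbb E(g_k^\top\Pi g_l)^2=\|\Pi\|_2^2=d\quad(k\ne l).
$$
Thus $\mathbb E\|G_j\Pi G_j^\top-dI\|_2^2\le12d$. An eigenvalue of $G_j\Pi G_j^\top$ below $d/2$ forces this squared norm above $d^2/4$. By Markov's inequality, this has probability at most $48/d=1/200$. ∎

### B.2 Proof of Lemma 5

The triangle inequality gives $\|\Omega\|_2^2\le25L^2(3/5)^b$. For any matrix $B$, the Gaussian quadratic form $\xi^\dagger B\xi$ has mean $\operatorname{tr}(B\Omega)$ and variance
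$$
\mathbb E\big|\xi^\dagger B\xi-\operatorname{tr}(B\Omega)\big|^2
=\operatorname{tr}(B\Omega B^\dagger\Omega)\le\|B\|_\infty^2\|\Omega\|_2^2.
$$
For a Pauli string $Q$, the $(a,c)$ entry of $R(Q)$ is this centered form with $B=|a\rangle\langle c|\otimes Q$. Summing over the $(L+1)^2$ entries gives
$$
\mathbb E\|R(Q)\|_2^2\le100L^4(3/5)^b.
$$
Since $\sum_Q10^{-|Q|}=(13/10)^b$, some realization of $g$ satisfies
$$
\sum_Q10^{-|Q|}\|R(Q)\|_2^2\le100L^4(0.78)^b.
$$

Fix this realization, and let $s(F)\le b/100+1$. Expand $F=w(F)\sum_Q\nu_QQ$. The product structure of $F$ gives
$$
\sum_Q10^{|Q|}\nu_Q^2=\prod_{j=1}^b\big(1+10\|\nu_j\|_2^2\big)\le e^{10s(F)}\le e^{b/10+10}.
$$
By linearity of $R$ and Cauchy–Schwarz,
$$
\|R(F)\|_2^2\le100e^{10}L^4\,(0.78\,e^{1/10})^b\,w(F)^2\le L^{-6}w(F)^2.
$$
The last inequality uses $0.78\,e^{1/10}<0.87$, $b\ge81L^4$ and $L\ge10^4$. ∎

## Appendix C: Proof of Theorem 2

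We use a decision-tree basis in which $P/r$ has uniform outcomes, as in Zhou et al. (2020) and Gupta et al. (2025). For each binary prefix $p$, choose an orthonormal basis $\{a_{p0},a_{p1}\}$ of the next qubit as follows. Condition $P/r$ on the earlier outcomes $p$, and take an axis perpendicular to the Bloch vector of the next qubit. Both outcomes then have conditional probability $1/2$. The vectors $u_x=\bigotimes_ja_{x_1\cdots x_j}$ form an orthonormal basis with
$$
\langle u_x|P|u_x\rangle=r2^{-n}\qquad(x\in\{0,1\}^n).\tag{5}
$$

The learner performs a Hadamard test between two paths of this tree.

1. Draw $t\in\{0,1\}^n$ uniformly and prepare the ancilla in $|+\rangle$.
2. For $j=1,\dots,n$, let $p=x_{<j}$ be the outcomes so far and let $p'=p\oplus t_{<j}$. Apply to the ancilla and qubit $j$ the unitary
$$
|0\rangle\langle0|\otimes\sum_{k=0}^1|k\rangle\langle a_{pk}|
+|1\rangle\langle1|\otimes\sum_{k=0}^1|k\rangle\langle a_{p'(k\oplus t_j)}|.
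$$
Then measure qubit $j$ in the computational basis to obtain $x_j$.
3. Measure Pauli $X$ or $Y$ on the ancilla, each with probability $1/2$, obtaining $o\in\{\pm1\}$. Set $\zeta=2o$ for $X$ and $\zeta=-2io$ for $Y$.
4. With $y=x\oplus t$, output $Z=2^n\zeta\,P|u_x\rangle\langle u_y|P$.

Write $\rho_{xy}=\langle u_x|\rho|u_y\rangle$. Given $t$, the outcome $x$ has Kraus operator $(|0\rangle\langle u_x|+|1\rangle\langle u_y|)/\sqrt2$. It leaves the ancilla in the unnormalized state
$$
\frac12\begin{pmatrix}\rho_{xx}&\rho_{xy}\\\rho_{yx}&\rho_{yy}\end{pmatrix}.
$$
Consequently, for every pair $(x,y)$,
$$
\Pr[(x,y)]=2^{-n}\,\frac{\rho_{xx}+\rho_{yy}}2,
\qquad
\mathbb E\big[\zeta\,\mathbf 1_{(x,y)}\big]=2^{-n}\rho_{xy}.
$$
The second identity gives $\mathbb EZ=P\rho P$. Equation (5) and $|\zeta|=2$ give $\|Z\|_2=2r$. Finally,
$$
\mathbb E|\operatorname{tr}Z|^2
=4\cdot2^n\sum_{x,y}\frac{\rho_{xx}+\rho_{yy}}2\,|\langle u_y|P|u_x\rangle|^2
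=4\cdot2^n\sum_x\rho_{xx}\langle u_x|P|u_x\rangle=4r.
$$

Chebyshev's inequality gives the bound for estimating $\operatorname{tr}(P\rho)$. For the average $\overline Z$ of $N$ independent outputs, we have $\mathbb E\|\overline Z-P\rho P\|_2\le2r/\sqrt N$. Changing one output changes this norm by at most $4r/N$. McDiarmid's inequality then shows that, with probability at least $1-\delta$,
$$
\|\overline Z-P\rho P\|_2\le\frac{2r}{\sqrt N}\Big(1+\sqrt{2\ln(1/\delta)}\Big).
$$
This proves Theorem 2. ∎
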